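# An Exact and Exponentially Convergent Semidefinite Hierarchy for Copositive Cubic Forms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a linear conic program over a cone of copositive forms can be replaced, without error, by a semidefinite program from a sequence that is fixed in advance. We construct such a sequence for cubic forms in $k$ variables. Every cubic form that is nonnegative on the orthant is certified at a finite level, whatever its zero set. This includes copositive matrices of any order and nonnegative cubic polynomials on polyhedra. Level $r$ has size $(kr)^{O(k)}$ and error at most $2^{-r}$ relative to the coefficient norm. For fixed $k$, the size is therefore polylogarithmic in the reciprocal of the accuracy.

Every program over the cone of copositive cubics that attains its maximum is solved exactly at a finite level. For generic primal and dual feasible instances, one level works on a whole neighborhood and returns both optimal solutions. Degree three is the limit: in five or more variables, no semidefinite hierarchy exhausts the copositive forms of any degree $d\ge4$.

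**Keywords:** conic optimization • copositive forms • semidefinite hierarchies • finite convergence • generic properties • spectrahedral shadows

## 1. Introduction

A linear conic program and its dual read

$$\max c^Tx\quad\text{s.t. } B-Ax\in\mathcal K,\tag{P}$$

$$\min\langle B,Y\rangle\quad\text{s.t. } A^TY=c,\ \ Y\in\mathcal K^*,\tag{D}$$

where $\mathcal K\subset\mathbb R^m$ is a closed convex cone and $A\in\mathbb R^{m\times n}$, $B\in\mathbb R^m$, $c\in\mathbb R^n$. Our main interest is the cone $\mathrm{COP}_{k,d}$ of forms of degree $d$ in $k$ variables that are nonnegative on $\mathbb R^k_+$. For $d=2$ this is copositive programming, which models nonconvex quadratic programs with binary and continuous variables (Burer [6]).

A *spectrahedral shadow* is a linear image of the solution set of a linear matrix inequality. A *semidefinite hierarchy* for $\mathcal K$ is an increasing sequence of spectrahedral shadows $\mathcal K_r\subset\mathcal K$ that does not depend on $(A,B,c)$. We call it *exact* if $\bigcup_r\mathcal K_r=\mathcal K$. Following Dür, Jargalsaikhan, and Still [9], a set of instances is *generic* if it is open and its complement has measure zero.

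It is shown in [9] that almost all primal and dual feasible instances have unique solutions. It is also explained there (Section 4.4) why the genericity theory of semi-infinite programming does not carry over to conic programs. This matters for the solution of (P). For $c\ne0$, an optimal slack $B-Ax$ lies on the boundary of $\mathcal K$, and it may have degenerate or nonisolated zeros. A hierarchy that covers only the interior of $\mathcal K$ may never reach it. So does a generic instance reduce to a semidefinite program, and is the reduction stable?

For $\mathrm{COP}_{k,2}$ the following is known. If $k\le4$, one semidefinite program suffices (Diananda [8]). If $k\ge5$, the cone is not a spectrahedral shadow (Bodirsky et al. [4]). The hierarchy of Parrilo [18] is exact for $k=5$ (Schweighofer and Vargas [20]) and is not exact for $k\ge6$ (Laurent and Vargas [16]). It does contain the matrices of the stable set problem; see [20] and Baek and Vargas [2]. Its error is $O(r^{-2})$ by Fang and Fawzi [10], which guarantees accuracy $\varepsilon$ with size polynomial in $1/\varepsilon$. Vargas et al. [22] allow the multiplier to vary, and the resulting cones are not convex in general. For polynomial optimization, Nie [17] proves generic finite convergence by means of second order optimality conditions. Huang et al. [15] ask for an analogue for generalized moment problems.

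We obtain the following results.

- $\mathrm{COP}_{k,3}$ has an explicit exact hierarchy for every $k\ge2$ (Theorem 2). No assumption on the zeros is needed.
- Level $r$ of this hierarchy has size $(kr)^{O(k)}$ and relative error at most $2^{-r}$ (Theorem 3).
- For $d\le3$, every instance of (P) with an optimal solution is solved at a finite level. For generic primal and dual feasible instances the reduction is stable and also gives the solution of (D) (Theorems 4 and 5).
- For $k\ge5$ and $d\ge4$, no exact hierarchy exists (Theorem 6).

Our certificates have degree three and are attached to the cells of a subdivision of the orthant. Subdivisions were used for copositive programs by Bundfuss and Dür [5] and combined with semidefinite certificates by Sponsel et al. [21]. Ahmadi et al. [1] develop fixed-degree certificates on subdivisions systematically. The general convergence guarantees in these papers assume strict positivity. What is new here is that a subdivision by *ratios* of coordinates, graded geometrically toward zero, handles every boundary point of the cone and converges exponentially.

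Three older ideas enter the proofs. Choosing coordinates to minimize a Newton diagram goes back to Hironaka [14]. Controlling the cubic part of a nonnegative function by its quadratic part is familiar from Fefferman and Phong [12]. Theorem 6 is an application of the obstruction of Scheiderer [19], in the form used by Fawzi [11].

Section 2 defines the hierarchy. Sections 3 and 4 prove exactness and the error bound. Section 5 treats conic programs and genericity, and Section 6 treats higher degrees.

## 2. Preliminaries

Let $k\ge2$, $z=(z_1,\dots,z_k)$, and $\sigma:=z_1+\dots+z_k$. We write $\|f\|_1$ for the sum of the absolute values of the coefficients of $f$. The letter $K$ denotes positive constants that may change from line to line.

**Certificates on a polyhedral cone.** For a polyhedral cone $C\subset\mathbb R^k$, let $C^*$ be the set of linear forms that are nonnegative on $C$.

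**Definition 1.** $\mathcal S(C)$ is the convex cone generated by the cubic forms $g\ell^2$ and $gg'g''$, where $g,g',g''\in C^*$ and $\ell$ is an arbitrary linear form.

The elements of $\mathcal S(C)$ are nonnegative on $C$, and $C'\subset C$ implies $\mathcal S(C)\subset\mathcal S(C')$. If $C$ is given by linear inequalities $g_i\ge0$, Farkas' lemma shows that $\mathcal S(C)$ consists of the forms

$$\sum_i g_i(z)\,z^TP_iz+\sum_{i\le j\le l}\gamma_{ijl}\,g_i(z)g_j(z)g_l(z),\tag{1}$$

with positive semidefinite matrices $P_i$ and numbers $\gamma_{ijl}\ge0$. So $\mathcal S(C)$ is a spectrahedral shadow. We will use the rule

$$g_i\pm\ell_i\in C^*\ \ (i=1,2,3)\quad\Longrightarrow\quad g_1g_2g_3\pm\ell_1\ell_2\ell_3\in\mathcal S(C).\tag{2}$$

It follows by averaging $\prod_i(g_i+s_i\ell_i)$ over the four sign vectors with $s_1s_2s_3=1$, or over the four with $s_1s_2s_3=-1$.

**The hierarchy.** For $r\ge1$, let $N_r$ be the smallest power of two with $N_r\ge\max\{r,216k^4\}$. Divide each interval $[2^{-j},2^{1-j}]$, $j=1,\dots,r$, into $N_r$ equal parts, and add the interval $[0,2^{-r}]$. This gives a subdivision of $[0,1]$ into $rN_r+1$ intervals. Each interval $[\alpha,\beta]$ with $\alpha>0$ satisfies $\beta\le(1+1/N_r)\alpha$.

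A *cell of level $r$* is a cone

$$C=\{z\mid \alpha_iz_{\pi(i)}\le z_{\pi(i+1)}\le\beta_iz_{\pi(i)},\ i=1,\dots,k-1\},\tag{3}$$

where $\pi$ is a permutation and each $[\alpha_i,\beta_i]$ is an interval of the subdivision. On such a cell, $z_{\pi(1)}\ge\dots\ge z_{\pi(k)}\ge0$. The cells of level $r$ cover $\mathbb R^k_+$, and each cell of level $r+1$ lies in a cell of level $r$.

**Definition 2.** $\mathcal C_r$ is the intersection of the cones $\mathcal S(C)$ over all cells $C$ of level $r$.

Thus $\mathcal C_1\subset\mathcal C_2\subset\dots\subset\mathrm{COP}_{k,3}$. There are $k!\,(rN_r+1)^{k-1}$ cells. By (1), each contributes $2k-2$ semidefinite blocks of order $k$ and $O(k^3)$ nonnegative variables. So $\mathcal C_r$ has a semidefinite description of size $(kr)^{O(k)}$, which is $O(r^{2k-2})$ for fixed $k$.

## 3. Exactness for Cubic Forms

The difficulty lies in the cells where some of the ratios $z_{\pi(i+1)}/z_{\pi(i)}$ are close to zero. We first study a model of these cells.

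### 3.1. Dominated Monomials

Consider linear coordinates on $\mathbb R^k$ that are divided into *radial* coordinates $e_1,\dots,e_s$, with $s\ge1$, and *transversal* coordinates $y_1,\dots,y_{k-s}$. Each coordinate $p$ has a *depth* $\lambda(p)\in\{1,\dots,s\}$, where $\lambda(e_a)=a$ and $\lambda(y_1)\le\lambda(y_2)\le\cdots$. Put $\hat p:=e_{\lambda(p)}$. For $0<\tau\le1$ define

$$\Gamma_\tau:=\{\,e_s\ge0,\quad e_{a+1}\le\tau e_a\ \ (a<s),\quad |y_j|\le\tau\hat y_j\ \ (j\le k-s)\,\}.$$

We order the coordinates partially by declaring $p\prec e_a$ if $p\ne e_a$ and $\lambda(p)\ge a$. There are no other strict relations. If $p\prec e_a$, then $|p|\le\tau e_a$ on $\Gamma_\tau$.

All monomials in this section have degree three. We write $\mu\preceq\nu$ if the factors of $\mu$ can be paired with those of $\nu$ so that each is $\preceq$ its partner. This is again a partial order.

A monomial is *radial* if it has the form $e_ae_be_c$. It is *even* if it is radial or has the form $e_ay_j^2$. Even monomials lie in $\mathcal S(\Gamma_\tau)$. A *down-set* is a set $U$ of even monomials that contains every even monomial lying below one of its elements. We put $w_U:=\sum_{\nu\in U}\nu$.

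**Lemma 1.** *Let $U$ be a down-set, and let $g$ be a cubic form with $|g|\le Kw_U$ on some $\Gamma_\tau$. Then every monomial that occurs in $g$ can be written as a product $pqq'$ of coordinates such that*

$$\text{(I)}\quad \hat p\,\hat q\,\hat q'\in U\qquad\text{or}\qquad\text{(II)}\quad \hat p\,q^2\in U\ \text{ and }\ \hat p\,q'^2\in U.$$

*Moreover, every even monomial that occurs in $g$ belongs to $U$.*

**Proof.** Consider the maps that multiply each coordinate by a number from $\{1,2,3,4\}$. They send $\Gamma_{\tau/4}$ into $\Gamma_\tau$ and increase $w_U$ by a factor of at most $64$. By polynomial interpolation, each term of $g$ is a linear combination of the compositions of $g$ with these maps. After replacing $\tau$ by $\tau/4$, every monomial $\mu$ that occurs in $g$ therefore satisfies $|\mu|\le Kw_U$ on $\Gamma_\tau$.

Suppose that such a $\mu$ is of neither type. Let $c$ be the largest depth of a factor of $\mu$, and fix a factor of this depth. Since (II) fails, one of the other two factors, called $p$, satisfies $e_cp^2\notin U$. Put $a:=\lambda(p)$. Since (II) also fails with $p$ in the first position, the remaining factors can be named $q,q'$ so that $e_aq^2\notin U$. Put $b:=\lambda(q)$. One of $q,q'$ has depth $c$. Also $e_a^2e_c\notin U$, because $e_cp^2\preceq e_ce_a^2$.

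We assign weights $\omega$ to the coordinates according to the following table.

| Case | $\omega(e_i)$, $i\le a$ | $\omega(e_i)$, $a<i\le c$ | values for $p,q,q'$ |
|---|---|---|---|
| $b\le a$ | $0$ | $2$ | $0,1,2$ |
| $b>a$ | $0$ | $2$ if $i\le b$, and $3$ if $i>b$ | $0,2,3$ |

A transversal factor of $\mu$ receives the value listed for it, or the smallest such value if it occurs more than once. Radial coordinates of depth greater than $c$ receive weight $\infty$, as do transversal coordinates that do not divide $\mu$. The weight of a monomial is the sum of the weights of its factors.

The radial weights are nondecreasing, and $\omega(y)\ge\omega(\hat y)$ for every transversal $y$. A radial factor of $\mu$ has weight at most its listed value. Hence $\omega(\mu)\le3$ in the first case and $\omega(\mu)\le5$ in the second.

We claim that every $\nu\in U$ has weight at least $4$ in the first case and at least $6$ in the second. We may assume that $\omega(\nu)$ is finite.

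Let $\nu=e_iy^2$. Then $i\le c$, so $y\ne p$. If $y$ has the value listed for $q$, then $i>a$, and $\omega(\nu)$ is at least $2+2$ in the first case and $2+4$ in the second. If $y$ has the value listed for $q'$, the bound is immediate.

Now let $\nu$ be radial. In the first case, $\omega(\nu)<4$ would give $e_a^2e_c\preceq\nu$, which is impossible. In the second case, $\omega(\nu)<6$ would give $e_ae_be_c\preceq\nu$, and thus $e_ae_be_c\in U$. If $b<c$, then $q'$ has depth $c$ and $\mu$ is of type (I). If $b=c$, then $e_aq^2\preceq e_ae_c^2\in U$. Both are contradictions, and the claim follows.

For $0<\delta<1$, the point with coordinates

$$e_i=\tau^i\delta^{\omega(e_i)},\qquad y=\tau^{\lambda(y)+1}\delta^{\omega(y)}\qquad(\delta^\infty:=0)$$

lies in $\Gamma_\tau$. At this point $\mu>0$, and $w_U/\mu\to0$ as $\delta\to0$. This contradicts $|\mu|\le Kw_U$ and proves the first assertion.

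Finally, let $\mu=pqq'$ be even. If it is of type (I), then $\mu\preceq\hat p\hat q\hat q'\in U$. If it is of type (II) and $q,q'$ are comparable, say $q\preceq q'$, then $\mu\preceq\hat pq'^2\in U$. If $q,q'$ are incomparable, evenness forces $p=y$ to be transversal and $\{q,q'\}=\{y,e_a\}$ with $a>\lambda(y)$. Then $\mu=e_ay^2\preceq\hat y\,y^2\in U$. □

For a cubic form $f$, let $U(f)$ be the smallest down-set that contains the even monomials occurring in $f$.

**Lemma 2.** *Let $f$ be a cubic form that is nonnegative on $\Gamma_\tau$. Then $f\le Kw_{U(f)}$ on $\Gamma_\tau$, and every maximal element of $U(f)$ has a positive coefficient in $f$.*

**Proof.** The cone $\Gamma_\tau$ is invariant under sign changes of the transversal coordinates. The average $\bar f$ of $f$ over these sign changes is the sum of the even terms of $f$. Hence

$$0\le f\le2^{k-s}\bar f\le Kw_{U(f)}\quad\text{on }\Gamma_\tau.$$

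A maximal element $\nu$ of $U(f)$ occurs in $f$, and $U':=U(f)\setminus\{\nu\}$ is a down-set. If the coefficient of $\nu$ were negative, then $\bar f\ge0$ would give $\nu\le Kw_{U'}$ on $\Gamma_\tau$. Lemma 1 would then yield $\nu\in U'$, a contradiction. □

### 3.2. A Local Certificate

**Theorem 1.** *Let $f$ be a cubic form that is nonnegative on $\Gamma_{\tau_0}$ for some $\tau_0>0$. Then $f\in\mathcal S(\Gamma_\tau)$ for some $\tau>0$.*

**Proof.** Let $\mathcal S:=\bigcup_\tau\mathcal S(\Gamma_\tau)$. This is a convex cone, since $\mathcal S(\Gamma_\tau)$ grows as $\tau$ decreases.

*Step 1: choice of coordinates.* Call a change of coordinates *admissible* if it fixes the radial coordinates and adds to each $y_j$ a linear combination of the $y_l$ with $l>j$ and the $e_b$ with $b>\lambda(y_j)$. The admissible changes form a group. If $\Gamma'_\tau$ denotes the cone formed with the new coordinates, then $\Gamma_\tau\subset\Gamma'_{K\tau}$ and $\Gamma'_\tau\subset\Gamma_{K\tau}$ for small $\tau$. So neither the hypothesis nor the cone $\mathcal S$ is affected.

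Among all admissible coordinate systems, choose one for which $U:=U(f)$ has the fewest elements. Put $w:=w_U$.

*Step 2: negligible terms.* Call a cubic form $g$ *negligible* if $\eta w\pm g\in\mathcal S$ for every $\eta>0$. The negligible forms constitute a linear space. Note that $w-\nu\in\mathcal S$ for all $\nu\in U$. Note also that if $p\prec e_a$, then $\eta e_a\pm p\in\Gamma_\tau^*$ for small $\tau$.

By (2), every monomial strictly below a radial element of $U$ is negligible. If $e_ay^2\in U$ and $b>a$, then $e_by^2$ is negligible as well, since $(\eta e_a\pm e_b)y^2\in\mathcal S$. It follows that all nonmaximal elements of $U$ are negligible. It also follows that a monomial of type (I) is negligible unless it is a maximal radial element of $U$.

Now let $\mu=pqq'$ be of type (II), with $\hat p=e_a$. If $p$ is transversal, the identity

$$\eta e_a(q^2+q'^2)\pm\mu=\tfrac14(2\eta e_a\pm p)(q+q')^2+\tfrac14(2\eta e_a\mp p)(q-q')^2$$

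shows that $\mu$ is negligible. If $p=e_a$ and $e_aq^2$ is not maximal in $U$, we use

$$\eta^{-1}e_aq^2+\eta e_aq'^2\pm2\mu=e_a\bigl(\eta^{-1/2}q\pm\eta^{1/2}q'\bigr)^2\in\mathcal S .$$

Since $\eta^2w-e_aq^2$ and $w-e_aq'^2$ lie in $\mathcal S$, the monomial $\mu$ is again negligible. The same holds with $q$ and $q'$ exchanged.

*Step 3: the remaining terms.* For each $a$, let $I_a$ be the set of coordinates $q$ such that $e_aq^2$ is a maximal element of $U$. Maximality gives three facts:

- a transversal coordinate lies in at most one $I_a$;
- each $I_a$ contains at most one radial coordinate;
- if $I_a$ contains a transversal $y$ and a radial $e_b$, then $\lambda(y)<b$.

By Lemmas 1 and 2 and Step 2,

$$f=\sum_a e_a\Phi_a+\sum_\nu f_\nu\,\nu+g.\tag{4}$$

Here $g$ is negligible, and $\nu$ runs over the maximal radial elements of $U$ with three distinct factors. Their coefficients $f_\nu$ are positive by Lemma 2. The product $e_a\Phi_a$ collects the terms of $f$ with monomials $e_aqq'$, $q,q'\in I_a$. So $\Phi_a$ is a quadratic form in the coordinates from $I_a$. By the first two facts, no term is collected twice.

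*Step 4: each $\Phi_a$ is positive definite.* Suppose that this fails for some $a$. List $I_a$ as $q_1,q_2,\dots$, with the transversal coordinates in their given order and the radial coordinate, if any, last. Let $j$ be minimal such that the restriction of $\Phi_a$ to $q_1,\dots,q_j$ is not positive definite. Then

$$\Phi_a(\zeta)\le0\quad\text{for some }\zeta=(\zeta_1,\dots,\zeta_{j-1},1,0,\dots,0).$$

Replace $q_i$ by $\tilde q_i:=q_i-\zeta_iq_j$ for $i<j$. By the third fact, this change is admissible. We identify each old monomial with the new monomial that has the same exponents.

We first compute the coefficient of $e_aq_j^2$ in the new expansion of $f$. The terms of $e_a\Phi_a$ contribute $\Phi_a(\zeta)$. If $q_j\ne e_a$, nothing else contributes. If $q_j=e_a$, the only other possible contributions come from products of three coordinates among $q_1,\dots,q_{j-1}$, all of which have depth less than $a$. Such a product is not of type (I), because $e_a^3$ is maximal. It is not of type (II), because each $e_aq_i^2$ is maximal. Hence it does not occur in $f$. In either case the new coefficient is $\Phi_a(\zeta)\le0$.

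Next let $\tilde w$ be the sum of the monomials of $U$, formed with the new coordinates. If $e_bq_i^2\in U$ with $i<j$, then $b\ge a$. Thus $e_bq_j^2\in U$, and

$$e_bq_i^2\le2e_b\tilde q_i^{\,2}+2\zeta_i^2e_bq_j^2$$

wherever $e_b\ge0$. The other monomials of $U$ are unchanged. So $0\le f\le K\tilde w$ on $\Gamma'_\tau$ for small $\tau$.

By Lemma 1, the down-set of $f$ in the new coordinates is contained in $U$. By the choice in Step 1, it equals $U$. Then $e_aq_j^2$ is a maximal element with a nonpositive coefficient, contrary to Lemma 2.

*Step 5: conclusion.* By (4) and Step 4, there is an $\eta>0$ such that

$$f-g-\eta\sum_{\nu\text{ maximal in }U}\nu\ \in\ \mathcal S .$$

The last sum differs from $w$ by a negligible form. Hence $f-(\eta w+g')\in\mathcal S$ for some negligible $g'$. Since $\eta w+g'\in\mathcal S$, we obtain $f\in\mathcal S$. □

**Example 1.** Let $s=2$, $\lambda(y)=1$, and $f=e_2(y-e_2)^2$. In the given coordinates, the maximal elements of $U(f)$ are $e_2y^2$ and $e_2^3$, and $\Phi_2=(y-e_2)^2$ is singular. The admissible change $\tilde y=y-e_2$ removes $e_2^3$ from $U(f)$ and leaves the definite form $\Phi_2=\tilde y^2$.

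### 3.3. From Local to Global

**Theorem 2.** *For every $k\ge2$,*

$$\mathrm{COP}_{k,3}=\bigcup_{r\ge1}\mathcal C_r .$$

**Proof.** Let $f\in\mathrm{COP}_{k,3}$. There are finitely many permutations, so it suffices to treat the cells (3) with $\pi$ the identity.

Fix $\xi\in[0,1]^{k-1}$. Cut the sequence $1,\dots,k$ into consecutive blocks, with a cut between $i$ and $i+1$ exactly when $\xi_i=0$. Let $e_a$ be the first variable $z_i$ of the $a$th block. For every $i$ with $\xi_i>0$, introduce the transversal coordinate $z_{i+1}-\xi_iz_i$. Its depth is the number of the block that contains $i$.

Every variable in block $a$ is a positive multiple of $e_a$ plus a linear combination of transversal coordinates of depth $a$. So $\Gamma_{\tau_0}\subset\mathbb R^k_+$ for small $\tau_0$. Theorem 1 gives $\tau=\tau(\xi)>0$ with $f\in\mathcal S(\Gamma_\tau)$.

Let $C$ be a cell whose box $\prod_i[\alpha_i,\beta_i]$ lies in the open cube $\{t\mid\|t-\xi\|_\infty<\tau\}$. For $z\in C$ and $i<k$ in block $a$,

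$$|z_{i+1}-\xi_iz_i|\le\tau z_i\le\tau e_a .$$

Thus $C\subset\Gamma_\tau$, and $f\in\mathcal S(C)$.

As $\xi$ varies, these open cubes cover the compact set $[0,1]^{k-1}$. The diameters of the boxes of level $r$ tend to zero. By Lebesgue's number lemma, for large $r$ each box lies in one of the cubes. Hence $f\in\mathcal C_r$ for large $r$. □

## 4. Rate of Convergence

The level in Theorem 2 depends on $f$. We now show that the cells on which no ratio is zero certify all copositive cubics at every level. The error of $\mathcal C_r$ therefore comes from a boundary layer of width $2^{-r}$. In the next two lemmas, $n\ge1$ is the number of variables and $\|\cdot\|$ is the Euclidean norm.

**Lemma 3.** *Let $Q$ be a positive semidefinite quadratic form and $F$ a cubic form on $\mathbb R^n$ with $|F(y)|\le\|y\|\,Q(y)$ for all $y$. Then $F=\sum_iy_iF_i$ with quadratic forms $F_i$ satisfying $|F_i|\le27n^2Q$.*

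**Proof.** After an orthogonal change of variables, $Q=\sum_i\theta_iy_i^2$ with $\theta_1\ge\dots\ge\theta_n\ge0$. We claim that for $i\le j\le l$, the coefficient of $y_iy_jy_l$ in $F$ has absolute value at most $27\sqrt{\theta_i\theta_j}$. By adding $\varepsilon\|y\|^2$ to $Q$ and passing to the limit, we may assume $\theta_n>0$.

Let $u_1,u_2,u_3$ be the $i$th, $j$th, and $l$th unit vectors, multiplied by $\sqrt{\theta_l/\theta_i}$, $\sqrt{\theta_l/\theta_j}$, and $1$. Each has norm at most one and $Q$-value $\theta_l$. Hence $|F|\le3\cdot9\theta_l$ at all points $\pm u_1\pm u_2\pm u_3$. The symmetric trilinear form $T$ of $F$ satisfies

$$6T(u_1,u_2,u_3)=\frac18\sum_{s\in\{\pm1\}^3}s_1s_2s_3\,F(s_1u_1+s_2u_2+s_3u_3).$$

So $6|T_{ijl}|\,\theta_l/\sqrt{\theta_i\theta_j}\le27\theta_l$, which proves the claim.

Assign each term of $F$ to its variable $y_l$ of largest index. This gives $F=\sum_ly_lF_l$ with

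$$|F_l(y)|\le27\Bigl(\sum_i\sqrt{\theta_i}\,|y_i|\Bigr)^2\le27n\,Q(y).$$

Returning to the original variables costs a factor of at most $n$. □

**Lemma 4.** *Let $p$ be a polynomial of degree at most three that is nonnegative on the unit ball of $\mathbb R^n$, and let $0<\rho\le1/(108n^3)$. Then*

$$p(h)=\sum_{i=1}^n\bigl[(\rho+h_i)\,s_i^+(h)+(\rho-h_i)\,s_i^-(h)\bigr],\tag{5}$$

*where the $s_i^\pm$ are sums of squares of affine functions.*

**Proof.** The polynomial $\psi(h):=n\rho^2-\|h\|^2$ has the form (5), since

$$2\rho(\rho^2-h_i^2)=(\rho+h_i)(\rho-h_i)^2+(\rho-h_i)(\rho+h_i)^2 .$$

Let $t\ge0$ be maximal such that $\tilde p:=p-t\psi$ is nonnegative on the ball $\{\psi\ge0\}$. Then $\tilde p$ has a zero $h^*$ in this ball, so $\|h^*\|\le\rho\sqrt n\le\frac12$. Outside this ball we have $\tilde p\ge p$. Hence $\tilde p$ is nonnegative on the whole unit ball, and $h^*$ is an interior minimizer.

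With $y=h-h^*$ we can therefore write $\tilde p=Q(y)+F(y)$, where $Q$ is a quadratic form and $F$ is a cubic form. Comparing $y$ with $-y$ gives $|F(y)|\le Q(y)$ for $\|y\|=\frac12$. By homogeneity, $|F(y)|\le2\|y\|Q(y)$ everywhere. Lemma 3 yields $F=\sum_iy_iF_i$ with $|F_i|\le54n^2Q$.

Put $Q':=Q-\sum_ih_i^*F_i$. Since $\sum_i|h_i^*|\le n\rho$, we have $Q'\ge Q/2$. Now

$$\tilde p=Q'+\sum_ih_iF_i=\sum_i\Bigl[\frac{\rho+h_i}2\Bigl(\frac{Q'}{n\rho}+F_i\Bigr)+\frac{\rho-h_i}2\Bigl(\frac{Q'}{n\rho}-F_i\Bigr)\Bigr].$$

The quadratic forms in parentheses are positive semidefinite in $y$, because $1/(2n\rho)\ge54n^2$. So $\tilde p$ has the form (5), and so does $p=\tilde p+t\psi$. □

**Theorem 3.** *For every $f\in\mathrm{COP}_{k,3}$ and every $r\ge1$,*

$$f+2^{-r}\|f\|_1\,\sigma^3\in\mathcal C_r .$$

**Proof.** Let $C$ be a cell of level $r$, and assume that $\pi$ is the identity. Let $l$ be the first index with $\alpha_l=0$, or $l=k$ if there is none. Write $f=f_0+f_1$, where $f_0(z):=f(z_1,\dots,z_l,0,\dots,0)$.

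On $C$ we have $0\le z_i\le z_1$ for all $i$, and $z_i\le2^{-r}z_1$ for $i>l$. By (2), $2^{-r}z_1^3\pm\mu\in\mathcal S(C)$ for every monomial $\mu$ of $f_1$. Cubic forms with nonnegative coefficients also lie in $\mathcal S(C)$. Therefore

$$f_1+2^{-r}\|f\|_1\sigma^3\in\mathcal S(C).$$

It remains to show that $f_0\in\mathcal S(C)$. This is clear for $l=1$. For $l\ge2$, put

$$h_i:=\frac{z_i}{\alpha_1\cdots\alpha_{i-1}z_1}-1,\qquad i=2,\dots,l.$$

Then $f_0=z_1^3\,p(h)$, where $p$ has degree at most three and is nonnegative on the unit ball. Let $\rho:=2k/N_r\le1/(108k^3)$. Since $(1+1/N_r)^k\le1+\rho$, the linear forms $z_1(\rho\pm h_i)$ belong to $C^*$. Multiplying (5) by $z_1^3$ gives $f_0\in\mathcal S(C)$. □

**Remark 1.** This proof uses only $N_r\ge216k^4$. If $N_r$ is kept constant, we obtain accuracy $\varepsilon$ with $O(\log^{k-1}(1/\varepsilon))$ semidefinite blocks of order $k$, for fixed $k$.

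## 5. Genericity and Stability of the Semidefinite Reduction

Let $\Lambda$ be a linear map from $\mathbb R^m$ to the cubic forms in $k$ variables, and put

$$\mathcal K:=\Lambda^{-1}(\mathrm{COP}_{k,3}),\qquad\mathcal K_r:=\Lambda^{-1}(\mathcal C_r).\tag{6}$$

By Theorem 2, this is an exact hierarchy. Besides $\mathrm{COP}_{k,3}$ itself, two cases are of particular interest.

**Copositive matrices.** Take $\Lambda M:=\sigma\cdot z^TMz$. Then $\mathcal K=\mathrm{COP}_{k,2}$. If $M$ is copositive and $J$ is the all-ones matrix, Theorem 3 gives

$$M+2^{-r}k\Bigl(\sum_{i,j}|M_{ij}|\Bigr)J\in\mathcal K_r .$$

**Cubic polynomials on a polyhedron.** Let $\Pi=\operatorname{conv}\{v_i\}+\operatorname{cone}\{d_j\}$ be a nonempty polyhedron. Let $R$ be the matrix with columns $(1,v_i)$ and $(0,d_j)$, with a column repeated if there is only one. For a polynomial $p$ of degree at most three, let $p^h(t,u):=t^3p(u/t)$, and take $(\Lambda p)(z):=p^h(Rz)$. By continuity, $\mathcal K$ consists of the polynomials that are nonnegative on $\Pi$. If $\inf_\Pi p$ is finite, it equals $\max\{x\mid p-x\in\mathcal K\}$.

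Let $(\mathrm P_r)$ and $(\mathrm D_r)$ be the programs (P) and (D) with $\mathcal K_r$ in place of $\mathcal K$. Denote the optimal values of (P) and $(\mathrm P_r)$ by $v$ and $v_r$.

**Theorem 4.** *Let $\mathcal K$ be as in (6), and let $\bar x$ be an optimal solution of* (P).

(a) *For all sufficiently large $r$, the point $\bar x$ is optimal for $(\mathrm P_r)$ and $v_r=v$.*

(b) *Suppose that $\mathcal K=\mathrm{COP}_{k,3}$, with $\Lambda$ the identity, and that $B-Ax^0-\gamma\sigma^3\in\mathcal K$ for some $x^0$ and $\gamma>0$. Put $L:=\max\{\|B-A\bar x\|_1,\ \|B-Ax^0-\gamma\sigma^3\|_1\}$. If $2^r\ge L/\gamma$, then*

$$0\le v-v_r\le2^{-r}\,\frac L\gamma\,(v-c^Tx^0).$$

**Proof.** We always have $v_r\le v$. Part (a) holds because $B-A\bar x\in\mathcal K_r$ for large $r$.

For (b), let $t:=2^{-r}L/\gamma\le1$. The slack of $(1-t)\bar x+tx^0$ has the form $f+2^{-r}L\sigma^3$ with $f\in\mathcal K$ and $\|f\|_1\le L$. By Theorem 3, this point is feasible for $(\mathrm P_r)$. Its objective value is $v-t(v-c^Tx^0)$. □

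Part (a) does not say that the same level works for nearby data. Nor does it say that a solution of $(\mathrm D_r)$ lies in $\mathcal K^*$. Both statements are true generically.

Let $\mathcal P^1$ be the set of instances $(A,B,c)$ for which (P) and (D) are feasible. Suppose that $\mathcal K$ is pointed and full-dimensional and that $n\le m$. We use the following result of [9, Corollaries 2 and 3]: for almost every instance in $\mathcal P^1$, the matrix $A$ has rank $n$, and (P) and (D) have unique optimal solutions and equal optimal values.

**Theorem 5.** *Let $\mathcal K$ in (6) be pointed and full-dimensional, and let $n\le m$. There is a generic subset of $\mathcal P^1$ whose elements have the following property. For some $r$ and all instances in a neighborhood, the programs $(\mathrm P_r)$ and $(\mathrm D_r)$ have unique optimal solutions, and these are the unique optimal solutions of* (P) *and* (D).

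**Proof.** Let $\mathcal G$ be the set of instances for which (P) and (D) have unique optimal solutions $\bar x,\bar Y$ and equal optimal values. Let $\mathcal G_r\subset\mathcal G$ be defined by $B-A\bar x\in\mathcal K_r$. Then $\mathcal P^1\setminus\mathcal G$ has measure zero, and $\mathcal G=\bigcup_r\mathcal G_r$ by Theorem 2.

By the Tarski–Seidenberg theorem, each $\mathcal G_r$ is semialgebraic. So $\mathcal G_r\setminus\operatorname{int}\mathcal G_r$ has measure zero (see Bochnak et al. [3]). It follows that $\bigcup_r\operatorname{int}\mathcal G_r$ is generic in $\mathcal P^1$.

Take an instance in $\operatorname{int}\mathcal G_r$. Since $v_r=v$ and $\mathcal K_r\subset\mathcal K$, the point $\bar x$ is the only solution of $(\mathrm P_r)$. Since $\mathcal K^*\subset\mathcal K_r^*$, weak duality shows that $\bar Y$ solves $(\mathrm D_r)$ with value $v$.

Let $Y$ be any solution of $(\mathrm D_r)$, and let $X\in\mathcal K$. For small $t>0$, the instance $(A,B+tX,c)$ lies in $\mathcal G_r$. Regarding the optimal values as functions of $B$, we obtain

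$$v(B)\le v(B+tX)=v_r(B+tX)\le\langle B+tX,Y\rangle=v(B)+t\langle X,Y\rangle .$$

Hence $\langle X,Y\rangle\ge0$ for all $X\in\mathcal K$. So $Y$ lies in $\mathcal K^*$ and solves (D), which gives $Y=\bar Y$. □

For copositive matrices, the dual solution of the semidefinite program is thus generically completely positive from some level on.

## 6. Forms of Degree at Least Four

We finally show that the restriction to degree three is not caused by our choice of hierarchy.

**Theorem 6.** *Let $k\ge5$ and $d\ge4$, and let $\mathcal K_1,\mathcal K_2,\dots$ be spectrahedral shadows contained in $\mathrm{COP}_{k,d}$. Then some $f\in\mathrm{COP}_{k,d}$ with a zero in the open orthant lies in the closure of no $\mathcal K_r$.*

**Proof.** The closure of a spectrahedral shadow is a spectrahedral shadow (Gouveia and Netzer [13]). We may therefore assume that each $\mathcal K_r$ is closed, and also that it is nonempty. We set $z_k=1$ and regard forms as polynomials in $u\in\Omega:=(0,\infty)^{k-1}$.

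Fix $r$ and write $\mathcal K_r=\{f_\zeta\mid G(\zeta)\text{ is positive semidefinite}\}$, where $f_\zeta$ and the symmetric matrix $G(\zeta)$ are affine in $\zeta$. Restrict $\zeta$ to the affine hull of the feasible set and remove the common kernel of the feasible matrices. The matrix inequality is then strictly feasible.

For each $u\in\Omega$, the affine function $\zeta\mapsto f_\zeta(u)$ is nonnegative on the feasible set. Semidefinite duality gives a positive semidefinite matrix $Z(u)$ and a number $t(u)\ge0$ with

$$f_\zeta(u)=\langle G(\zeta),Z(u)\rangle+t(u)\quad\text{for all }\zeta .$$

We can choose $Z$ and $t$ semialgebraically in $u$. Then $Z^{1/2}$ and $t^{1/2}$ are semialgebraic, so they are real analytic outside a closed set of measure zero [3]. For feasible $\zeta$,

$$f_\zeta(u)=\|G(\zeta)^{1/2}Z(u)^{1/2}\|_F^2+\bigl(t(u)^{1/2}\bigr)^2 .$$

Choose $\bar u\in\Omega$ outside the exceptional sets for all $r$. Near $\bar u$, every element of $\bigcup_r\mathcal K_r$ is a sum of squares of analytic functions. The lowest nonzero homogeneous part of its Taylor series at $\bar u$ is therefore a sum of squares of forms.

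The quartic form

$$q(a_1,a_2,a_3,a_4):=a_1^2a_2^2+a_2^2a_3^2+a_3^2a_1^2+a_4^4-4a_1a_2a_3a_4$$

is nonnegative but is not a sum of squares (Choi and Lam [7]). Hence

$$f(z):=z_k^{d-4}\,q(z_1-\bar u_1z_k,\dots,z_4-\bar u_4z_k)$$

is copositive, vanishes at $(\bar u,1)$, and lies in no $\mathcal K_r$. □

For this $f$, the program $\max\{x\mid f-x\sigma^d\in\mathrm{COP}_{k,d}\}$ satisfies Slater's condition and attains the value $0$. Yet $v_r<0$ for every $r$. Theorem 6 and Theorem 2, the latter applied to the forms $\sigma^{3-d}f$, give the exact threshold.

**Corollary 1.** *Let $k\ge5$ and $d\ge1$. The cone $\mathrm{COP}_{k,d}$ has an exact semidefinite hierarchy if and only if $d\le3$.*

## 7. Conclusion

One fixed sequence of subdivisions of the orthant, with certificates of degree three, exhausts the copositive cubic forms. Its error decreases exponentially in the level, while its size grows polynomially in the level for fixed $k$. Every solvable program over this cone, or over the copositive matrices, thus reduces to a semidefinite program. For generic primal and dual feasible data, the reduction is stable. In five or more variables, no exact hierarchy exists in any higher degree.

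We have not bounded the level at which a given form is certified. The size of the hierarchy is exponential in $k$, and its constants were chosen to keep the proofs short. We leave open whether Theorem 2 remains true when $N_r$ is a constant depending only on $k$.
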